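# Sharp Margin Exponents for Deep Neural Networks on Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sokolić, Giryes, Sapiro and Rodrigues showed that a deep network with margin $\gamma$ on data of covering dimension $k$ generalizes from about $\gamma^{-k}$ samples, whatever its depth and width. Later norm-based bounds require at least $\gamma^{-2}$ samples. For the Frobenius-normalized margin and $k\ge2$, we show that the correct order, up to logarithms, is $\gamma^{-p}$ with
$$p=2-\frac{8}{k^2+2k+4}<\min(k,2).$$
The upper bound is independent of depth and width, and allows arbitrary biases and Lipschitz non-linearities. The matching lower bound needs only one hidden ReLU layer. The same exponent holds when the margin is normalized by spectral norms, or by the Jacobian matrices between layers, at a price polynomial in the depth and the layer norms. Without some such price, the exponent $k$ cannot be lowered. We also obtain exponents below $k$ for Schatten norms between the Frobenius and spectral norms.

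## I. Introduction

Deep neural networks (DNNs) are often trained with many more parameters than samples. This has prompted a search for bounds on the generalization error (GE) that do not depend on the size of the network.

One approach uses the geometry of the data. Building on algorithmic robustness [2], Sokolić et al. [1] assume that the input space is covered by $(C_M/\rho)^k$ balls of radius $\rho$. They divide the output score of a sample by one of four quantities:

- the norm of the Jacobian matrix near the sample;
- its supremum over the convex hull of the input space;
- the product of the spectral norms of the weight matrices;
- the product of their Frobenius norms.

Their main result [1, Theorem 4 and Corollary 3] concerns $N_{\mathcal Y}$ classes and $m$ training samples. If one of these ratios exceeds $\gamma$ on every sample, then with probability $1-\delta$
$$\mathrm{GE}\lesssim\sqrt{\frac{N_{\mathcal Y}(2C_M/\gamma)^k}{m}}+\sqrt{\frac{\log(1/\delta)}m}.\tag{1}$$
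We call the power of $1/\gamma$ in the required sample size the *margin exponent*. In (1) it is $k$. Data-dependent partitions [3], sample compression [4] and missing-mass estimates [5] sharpen bounds of this type, but keep the exponent $k$ in the worst case.

A second approach uses the weights and ignores the dimension of the data [6]. For homogeneous non-linearities and a bounded product of Frobenius norms, Golowich, Rakhlin and Shamir [7] obtain exponent $2$ with a factor of the depth, or exponent $4$ without it. Sellke [8] refines the depth factor. General Lipschitz non-linearities are treated at fixed depth in [9], [10]. The spectral bound of [11] and the Jacobian bound of [12] have exponent $2$, and involve the width or norms that can grow with it. Shamir [13] recently gave a width-free bound that is polynomial in the stable ranks, with exponent $4$.

Exponents below $2$ are known for simpler classes. For linear predictors, the entropy of convex hulls gives $2k/(k+2)$ [14], [15]. For one hidden ReLU layer on a ball in $\mathbb R^k$, the entropy exponent is $2k/(k+3)$ [16]. For deep norm-bounded classes, the upper and lower entropy exponents in [17] do not match. We know of no width-free bound for deep networks, under the covering assumption of [1], with exponent below $\min(k,2)$.

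### A. Contributions

For $2\le q\le k$, define $p=p(k,q)$ by
$$\frac1p=\frac1k+\frac1q-\frac1{k+q}.\tag{2}$$
Then $4/3\le p<\min(k,q)$, and $p(k,2)$ is the exponent in the abstract.

- For the Frobenius margin, we replace (1) by a bound of order $N_{\mathcal Y}(C_M/\gamma)^{p(k,2)}/m$, up to logarithms. It has no dependence on depth or width (Corollary 2). For example, the exponent falls from $2$ to $4/3$ when $k=2$, and from $5$ to $70/39$ when $k=5$.
- The same holds with exponent $p(k,q)$ for the larger margin defined by Schatten $q$-norms. Any fraction of the samples may violate the margin (Theorem 3).
- For Jacobian and spectral margins we obtain the same exponents, with polynomial factors in place of a product of Frobenius norms (Theorem 2 and Corollary 1).
- The exponent $p(k,2)$ is optimal. For the other three margins of [1], the exponent $k$ is optimal unless more is assumed about the network (Theorem 4).

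Several ingredients come from earlier work. Covering networks by random sampling goes back to Maurey's method and appears in [11], [18]. The closest construction is that of [13], which samples hidden units as in approximate matrix multiplication [19] and discretizes their non-linearities. Using different sample sizes at different accuracies is the idea behind [14] and multilevel Monte Carlo [20]. The observation that a deep network either contracts or has a nearly rank-one layer is from [7]. The weakness of spectral norms alone was shown in [9].

Our addition is to approximate the whole network at all accuracies together, and to pair each accuracy with its own partition of the data. The lower bound uses a new two-scale construction.

### B. Paper organization

Section II fixes the setting. Section III gives two geometric properties of DNNs. Section IV states the upper and lower bounds, Section V discusses their scope, and Section VI concludes. The Appendix contains the proofs.

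### C. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm of a function. The Schatten norm $\|W\|_{S_q}$ is the $\ell_q$-norm of the singular values. Thus $S_2$ is the Frobenius norm and $S_\infty$ is the spectral norm. We put $\operatorname{clip}(t)=\max(-1,\min(1,t))$.

The constant $C$ depends only on $q$, and $c>0$ is absolute. Both may change from line to line.

## II. Problem Statement

### A. The Classification Problem and Its GE

The training samples $s_i=(x_i,y_i)$, $i\le m$, are drawn independently from a distribution on $\mathcal X\times\{1,\dots,N_{\mathcal Y}\}$, where $\mathcal X\subseteq\mathbb R^N$. As in [1], the covering numbers satisfy
$$\mathcal N(\mathcal X;\rho)\le(C_M/\rho)^k,\qquad0<\rho\le C_M.\tag{3}$$
We assume $k\ge2$. The expected and empirical 0-1 losses of a classifier $g$ are $\ell_{\exp}(g)$ and $\ell_{\rm emp}(g)$, and $\mathrm{GE}(g)=|\ell_{\exp}(g)-\ell_{\rm emp}(g)|$.

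### B. Deep Neural Network Classifier

A network of depth $L$ computes $f(x)=a^L(x)$, where
$$a^0=x,\qquad a^l=\phi_l(a^{l-1})=W_l\,\sigma_{l-1}(a^{l-1})+b_l.$$
Here $\sigma_0$ is the identity. Every other $\sigma_l$ applies a 1-Lipschitz function to each coordinate. These functions may differ between units and may be learned. Widths and biases are unrestricted, and the $W_l$ are non-zero. The classifier is $g(x)=\arg\max_yf_y(x)$.

**Definition 1 (Score).** The score of $s=(x,y)$ is $o(s)=f_y(x)-\max_{j\ne y}f_j(x)$. The fraction of training samples with $o(s_i)\le t$ is denoted by $\ell_t(f)$.

This is the score of [1] up to a factor $\sqrt2$. With
$$\Pi_q(f)=\prod_{l=1}^L\|W_l\|_{S_q},$$
the Frobenius and spectral margins are $o(s)/\Pi_2(f)$ and $o(s)/\Pi_\infty(f)$.

**Definition 2.** For $B,\Lambda\ge1$, the class $\mathcal F_q(L,B,\Lambda)$ consists of the networks of depth $L$ for which $\|W_l\|_{S_q}\le B$ for all $l$ and every block $\phi_l\circ\dots\circ\phi_j$ is $\Lambda$-Lipschitz.

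The second condition says that the Jacobian matrix of every block has spectral norm at most $\Lambda$ almost everywhere.

## III. The Geometrical Properties of Deep Neural Networks

We first normalize. Fix $x_0\in\mathcal X$. Replace $x$ by $(x-x_0)/(2C_M)$ and $a^l$ by $(a^l-a^l(x_0))/(2C_M)$. This shifts and rescales the non-linearities, and changes neither the weights nor any Lipschitz constant. In this *normalized setting*:

- the biases vanish and $\sigma_l(0)=0$;
- $0\in\mathcal X$, and for each $h\in(0,1]$ we can fix a partition of $\mathcal X$ into at most $h^{-k}$ measurable cells of diameter at most $h$.

In particular $\|x\|\le1$ on $\mathcal X$.

The action of a weight matrix can be recovered from a few of its input units.

**Lemma 1.** Let $2\le q<\infty$, let $W$ have $M$ columns, and let $\|W\|_{S_q}\le B$. Let $Z$ be a set of $n$ points and let $\Delta:Z\to\mathbb R^M$ satisfy $\|\Delta(x)\|\le1$. Let $\omega$ be a probability vector on $\{1,\dots,M\}$, let $\eta>0$, and put $s=\lceil(B/\eta)^q\rceil$.

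Then there are indices $i_a$, numbers $\theta_a>0$ and vectors $u_a$, for $a\le s$, with $\theta_a^2\omega_{i_a}\le3$ and $\|u_a\|\le\sqrt3\eta$, such that
$$\Big\|W\Delta(x)-\sum_{a=1}^su_a\operatorname{clip}\big(\theta_a\Delta_{i_a}(x)\big)\Big\|\le C\eta\log(2n)\qquad(x\in Z).$$

*Proof:* See Appendix A.

Applying this at every layer and every accuracy places the output of any network near one of a few low-dimensional function spaces.

**Theorem 1.** Work in the normalized setting with $2\le q\le k$. Let $\varepsilon=2^{-R}$ for an integer $R\ge1$, and let $Z\subseteq\mathcal X$ have $n\le\varepsilon^{-k}$ points. Put
$$\lambda=k\log(eB\Lambda L/\varepsilon),\qquad H=C(B\Lambda)^{2q}L^{2q+1}\lambda^{4q+3}\varepsilon^{-p}.$$
There is a family $\mathcal V$ of at most $e^H$ subspaces of $\mathbb R^Z$, each of dimension at most $H$, with the following property. For every network in $\mathcal F_q(L,B,\Lambda)$, of any output dimension, there are $V\in\mathcal V$ and a map $\hat a$ with all coordinates in $V$ such that
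$$\|\hat a(x)-a^L(x)\|\le\Lambda\varepsilon\qquad(x\in Z).$$

*Proof:* See Appendix B.

The next property removes the dependence on depth.

**Lemma 2.** Suppose $\|W_l\|_{S_q}\le1$ for all $l$, and let $K_q=\lceil3q16^q\rceil$. For each integer $j\ge1$, the image of a set of diameter at most $1$ under $jK_q$ consecutive layers is a union of at most $16^j$ sets of diameter at most $8^{-j}$.

*Proof:* See Appendix C.

## IV. Generalization Error of a Deep Neural Network Classifier

For the upper bounds, assume (3), $2\le q\le k$, $0<\gamma\le C_M$ and $0<\delta<1$. Write
$$\Psi(u,D)=u+\sqrt{\frac{2u\,(D+\log(1/\delta))}m}+\frac{2(D+\log(1/\delta))}m.$$
We begin with the margin normalized by Jacobian matrices.

**Theorem 2.** With probability at least $1-\delta$, every $f\in\mathcal F_q(L,B,\Lambda)$ satisfies $\ell_{\exp}(g)\le\Psi(\ell_{\gamma\Lambda}(f),D)$, where
$$D=CN_{\mathcal Y}(B\Lambda)^{2q}L^{2q+1}\Big(\frac{C_M}\gamma\Big)^{p}\Big(k\log\frac{eB\Lambda LC_M}\gamma\Big)^{4q+4}.$$

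*Proof:* See Appendix D.

Weights can be rescaled freely in our model. Dividing each $W_l$ by $c_l>0$ and each $a^l$ by $t_l=c_1\cdots c_l$ replaces a non-linearity $\sigma(u)$ by $\sigma(t_lu)/t_l$, which is again 1-Lipschitz. Taking $c_l=\|W_l\|_{S_\infty}$, $\Lambda=1$ and $q=2$ gives the spectral case.

**Corollary 1.** With probability at least $1-\delta$, every network of depth $L$ with $\|W_l\|_{S_2}\le B\|W_l\|_{S_\infty}$ for all $l$ satisfies $\ell_{\exp}(g)\le\Psi(\ell_{\gamma\Pi_\infty(f)}(f),D)$, where
$$D=CN_{\mathcal Y}B^4L^5(C_M/\gamma)^{p(k,2)}\big(k\log(eBLC_M/\gamma)\big)^{12}.$$

Our main result involves neither the depth nor the width.

**Theorem 3.** With probability at least $1-\delta$, every network $f$ satisfies $\ell_{\exp}(g)\le\Psi(\ell_{\gamma\Pi_q(f)}(f),D)$, where
$$D=CN_{\mathcal Y}\Big(\frac{C_M}\gamma\Big)^{p}\Big(k\log\frac{eC_M}\gamma\Big)^{6q+6}.$$

*Proof:* See Appendix E.

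Taking $q=2$ with no margin violations gives the direct replacement for (1).

**Corollary 2.** There is an absolute constant $C$ such that, with probability at least $1-\delta$, every network whose Frobenius margin exceeds $\gamma$ on all training samples satisfies
$$\mathrm{GE}(g)\le\frac{CN_{\mathcal Y}}m\Big(\frac{C_M}\gamma\Big)^{2-\frac8{k^2+2k+4}}\Big(k\log\frac{eC_M}\gamma\Big)^{18}+\frac{2\log(1/\delta)}m.$$

**Remark 1.** The proof of Theorem 3 uses the Schatten norms of only the first $L_0=O_q(\log(eC_M/\gamma))$ layers. The remaining factors of $\Pi_q(f)$ can be replaced by the Lipschitz constant of the rest of the network, whose architecture may be arbitrary.

### A. Lower Bounds

**Theorem 4.** Let $N_{\mathcal Y}=2$, $k\ge2$, $2\le q\le\infty$ and $0<\gamma\le cC_M$. Put
$$D_*=\frac{(C_M/\gamma)^{p(k,2)}}{\log^5(C_M/\gamma)}\quad\text{if }q=2,\qquad D_*=\Big(\frac{C_M}{6\gamma}\Big)^{(1/k+1/q)^{-1}}\quad\text{if }q>2.$$
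There is a finite set $\mathcal X$ satisfying (3) with the following property. For every $m\ge D_*$ and $u\in[0,c]$ there is a distribution under which, with probability at least $c$, some ReLU network with one hidden layer has
$$\ell_{\gamma\Pi_q(f)}(f)\le u\qquad\text{and}\qquad\ell_{\exp}(g)\ge u+c\sqrt{\frac{uD_*}m}+c\,\frac{D_*}m.$$

*Proof:* See Appendix F.

**Remark 2.** For $q=2$ and fixed $k$, Theorems 3 and 4 match in $\gamma$, $m$ and $u$, up to powers of $\log(C_M/\gamma)$. For $q=\infty$, Theorem 4 gives exponent $k$. The spectral margin is a lower bound for both Jacobian margins of [1], so the exponent $k$ is optimal for these as well. Some restriction such as the bound $B$ in Corollary 1 is therefore necessary.

## V. Discussion

### A. Other Layers

A final softmax layer cannot increase a positive score and does not change the classifier. Theorem 3 and both corollaries therefore hold when the score is measured after it.

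Non-overlapping average pooling and down-sampling are linear contractions. Merging them into the next weight matrix does not increase its Schatten norms, so Theorem 3 covers them too.

Unlike (1), our bounds do not cover max-pooling or shortcut connections in the early layers. Also, Theorem 2 requires Jacobian bounds everywhere, and not only near the training samples.

### B. Remaining Gaps

For $2<q\le k$, our upper and lower exponents differ by the factor $(k+q)^2/(k^2+kq+q^2)\le4/3$. We do not claim that the powers of $B$, $\Lambda$, $L$ or the logarithms are optimal. The gain over (1) concerns the rate as $\gamma\to0$ and $m\to\infty$.

Optimality is relative to (3), which is the only property of the data used to derive (1). Further assumptions, such as bounded curvature, may permit smaller exponents.

## VI. Conclusion

The dimension of the data and the norms of the weights together limit the capacity of a DNN more strongly than either does alone. Under the covering assumption of [1], the margin exponent is $k$ for the Jacobian and spectral margins. For the Frobenius margin it is $2-8/(k^2+2k+4)$, and allowing more than one hidden layer does not raise it.

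## Appendix

### A. Proof of Lemma 1

Obtain $W'$ from $W$ by setting the singular values that are at most $\eta$ to zero. Then
$$\|W-W'\|_{S_\infty}\le\eta,\qquad\|W'\|_{S_2}^2\le B^q\eta^{2-q}\le s\eta^2.$$
Let $w_i$ be the columns of $W'$. Choose a probability vector $\mu$ with positive entries such that $\mu_i\ge\omega_i/3$ and $\mu_i\ge\|w_i\|^2/(3s\eta^2)$. Put $\theta_i=(s\mu_i)^{-1/2}$ and $u_i=\theta_iw_i$. These satisfy the stated bounds.

Fix $x$, draw $I\sim\mu$, and let $Y=u_I\operatorname{clip}(\theta_I\Delta_I(x))$. We have
$$s\,\mathbb E[u_I\theta_I\Delta_I(x)]=W'\Delta(x),\qquad s\,\mathbb E(\theta_I\Delta_I(x))^2\le1.$$
Since $|t-\operatorname{clip}(t)|\le t^2$, it follows that $\|s\mathbb EY-W'\Delta(x)\|\le\sqrt3\eta$. Also $\|Y\|\le\sqrt3\eta$ and $s\mathbb E\|Y\|^2\le3\eta^2$.

We use Bernstein's inequality in Hilbert space [21]. If $\xi_a$ are independent and centered, with $\|\xi_a\|\le b$ and $\sum_a\mathbb E\|\xi_a\|^2\le v$, then
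$$\Pr\Big(\Big\|\sum_a\xi_a\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
Hence a sum of $s$ independent copies of $Y$ is within $C\eta\log(2n)$ of its mean, except with probability less than $1/n$. A union bound over $Z$ gives indices that work for every $x$. ∎

### B. Proof of Theorem 1

Restricting the input to the span of $Z$, we may assume $N\le n$. Note that $R+\log(2n)\le C\lambda$.

**Step 1: scales.** Put $T=\varepsilon^{-p}$ and $p_0=kq/(k+q)$. Then $1\le p_0\le p$, and (2) reads $p(k+q-p_0)=kq$. For $0\le r\le R$ define
$$\varepsilon_r=2^{-r},\qquad\kappa_r=\max\{T(\varepsilon/\varepsilon_r)^q,\ \varepsilon_r^{-p_0}\},\qquad h_r=\kappa_r^{-1/k}.$$
The sequence $\kappa_r$ increases to $\kappa_R=T$. Since $p\le q$, we have $\varepsilon_r^{-1}\le\kappa_r\le\varepsilon_r^{-p}$. Since $p\le k$, this gives $\varepsilon_r\le h_r\le1$. We claim that
$$(h_r/\varepsilon_r)^q\le\kappa_r,\tag{4}$$
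$$(\varepsilon_j/\varepsilon_r)^q\,\kappa_j\le2^qT\qquad\text{whenever }\varepsilon_r\le\varepsilon_j\le2h_r.\tag{5}$$

Inequality (4) is equivalent to $\kappa_r\ge\varepsilon_r^{-p_0}$.

In (5), the first term in the definition of $\kappa_j$ contributes $T(\varepsilon/\varepsilon_r)^q\le T$. For the second term, use $h_r\le T^{-1/k}(\varepsilon_r/\varepsilon)^{q/k}$ to get
$$\varepsilon_j^{q-p_0}\varepsilon_r^{-q}\le2^q\,T^{-(q-p_0)/k}\varepsilon^{-q}\,(\varepsilon_r/\varepsilon)^{q(q-p_0)/k-q}\le2^qT.$$
The last step uses $T^{-(q-p_0)/k}\varepsilon^{-q}=T$ and $q-p_0\le k$.

For $r\ge1$, let $t(r)$ be the least $t\ge0$ with $\varepsilon_t\le2h_r$. Then $t(r)<r$ and $\varepsilon_{t(r)}\ge h_r$. Let $\pi_r:Z\to Z$ send each point to a fixed representative of its cell at scale $h_r$. There are at most $\kappa_r$ such cells.

Finally put $A=C_0B\Lambda L\lambda^2$, with $C_0$ a sufficiently large constant.

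**Step 2: the inductive claim.** Fix a network, and write $z^l=\sigma_l(a^l)$. Set $\hat a^{0,r}(x)=x$. By induction on $l\ge1$ we construct, for all $1\le r\le R$, a subspace $V_{l,r}\subseteq\mathbb R^Z$ and a map $\hat a^{l,r}$ with coordinates in $V_{l,r}$, such that
$$\dim V_{l,r}\le CA^q\kappa_r,\qquad\|\hat a^{l,r}(x)-\phi_l(\hat a^{l-1,r}(x))\|\le\varepsilon_r/L.\tag{6}$$
The error made at one layer is amplified by at most $\Lambda$ by the subsequent layers. Telescoping (6) over the layers up to $l$ therefore gives
$$\|\hat a^{l,r}(x)-a^l(x)\|\le\Lambda\varepsilon_r,\qquad\|\hat a^{l,r}(x)\|\le2\Lambda.\tag{7}$$
Suppose the construction is complete up to some layer $l<L$.

**Step 3: the non-linearities.** We define maps $\hat z^r$ and classes $\mathcal C_r$ of functions $Z\to[-1,1]$, for $0\le r\le R$, such that
$$\|\hat z^r(x)-z^l(x)\|\le2\Lambda\varepsilon_r,\qquad\hat z^r_i\in\tau_{r,i}\,\mathcal C_r,\qquad\sum_i\tau_{r,i}^2\le4n\Lambda^2\tag{8}$$
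for some $\tau_{r,i}\ge0$. For $r\ge1$ they will also satisfy
$$\|\hat z^r(x)-\sigma_l(\hat a^{l,r}(x))\|\le\varepsilon_r/(2BL).\tag{9}$$

If $l=0$, take $\hat z^r(x)=x$ and $\tau_{r,i}=1$, and let $\mathcal C_r$ consist of the coordinate functions. If $l\ge1$ and $r=0$, take $\hat z^0=0$, $\tau_{0,i}=0$ and $\mathcal C_0=\{0\}$.

Otherwise put $\beta=\varepsilon_r/(8B\Lambda L)$. Place knots at $0$ and at $\pm(1+\beta)^{-j}$ for $0\le j\le J$, where $J$ is least with $(1+\beta)^{-J}\le\beta/\sqrt n$. The number of knots is at most $C\lambda/\beta\le CA\kappa_r$. Let $\mathcal C_r$ consist of the functions $\psi\circ v$ such that:

- $v\in V_{l,r}$ and $\|v\|_\infty\le1$;
- $\psi$ is 1-Lipschitz on $[-1,1]$, vanishes at $0$, and is linear between consecutive knots.

Put $\tau_{r,i}=\|\hat a_i^{l,r}\|_\infty$. Then $\sum_i\tau_{r,i}^2\le\sum_x\|\hat a^{l,r}(x)\|^2\le4n\Lambda^2$. Let $\psi_i$ interpolate $u\mapsto\sigma_{l,i}(\tau_{r,i}u)/\tau_{r,i}$ at the knots, and set
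$$\hat z_i^r=\tau_{r,i}\,\psi_i(\hat a_i^{l,r}/\tau_{r,i}),$$
with $\hat z_i^r=0$ if $\tau_{r,i}=0$.

The interpolation error is at most the length of the interval between the adjacent knots. Hence
$$|\hat z_i^r(x)-\sigma_{l,i}(\hat a_i^{l,r}(x))|\le\beta\big(|\hat a_i^{l,r}(x)|+\tau_{r,i}/\sqrt n\big).$$
The Euclidean norm of this error is at most $4\Lambda\beta$, which is (9). Together with (7), this proves (8).

In every case, $\mathcal C_r$ depends on the network at most through $V_{l,r}$. Take a net of the unit ball of $V_{l,r}$ and a net of the values at the knots. This shows that, for $0<\zeta\le1$, the class $\mathcal C_r$ has a $\zeta$-net in $\|\cdot\|_\infty$ whose size has logarithm at most
$$CA^q\kappa_r\log(6/\zeta).\tag{10}$$
The bound also holds in the two special cases, where $|\mathcal C_r|\le n$.

**Step 4: the next layer.** Fix $r\ge1$, and write $t=t(r)$ and $W=W_{l+1}$. Decompose
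$$\hat z^r=\hat z^t\circ\pi_r+\sum_{j=t}^r\Delta^j,\qquad\Delta^t=\hat z^t-\hat z^t\circ\pi_r,\qquad\Delta^j=\hat z^j-\hat z^{j-1}\quad(j>t).$$
The map $z^l$ is $\Lambda$-Lipschitz and $h_r\le\varepsilon_t$. So (8) gives $\|\Delta^j(x)\|\le6\Lambda\varepsilon_j$ for every $j$.

Apply Lemma 1 to $\Delta^j/(6\Lambda\varepsilon_j)$ with
$$\eta_j=\frac{B\varepsilon_r}{A\varepsilon_j},\qquad s_j=\lceil(A\varepsilon_j/\varepsilon_r)^q\rceil,\qquad\omega_i\ge\frac{\tau_{j,i}^2+\tau_{j',i}^2}{8n\Lambda^2},$$
where $j'=\max(j-1,t)$. Such a probability vector $\omega$ exists by (8).

Because $\theta_a^2\omega_{i_a}\le3$, each clipped function supplied by the lemma has the form
$$\operatorname{clip}(\vartheta v-\vartheta'v')\quad(j>t),\qquad\operatorname{clip}\big(\vartheta(v-v\circ\pi_r)\big)\quad(j=t),\tag{11}$$
with $v\in\mathcal C_j$, $v'\in\mathcal C_{j-1}$ and $\vartheta,\vartheta'\in[0,\sqrt n/\varepsilon]$.

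We have $\log(s_j\sqrt n/\varepsilon)\le C\lambda$. By (10), the set of all functions (11) therefore has a $(1/s_j)$-net $\mathcal D_j$ with
$$\log|\mathcal D_j|\le C\lambda A^q\kappa_j.\tag{12}$$
We fix this net as a function of $l,r,j$ and the subspaces at layer $l$ alone.

Replace each clipped function by a nearest element $\chi_{j,a}\in\mathcal D_j$. This adds at most $\sqrt3\eta_j$ to the error in Lemma 1. Define
$$\hat a^{l+1,r}=W\hat z^t\circ\pi_r+\sum_{j=t}^r6\Lambda\varepsilon_j\sum_{a=1}^{s_j}u_{j,a}\,\chi_{j,a}.$$
If $C_0$ is large enough, then
$$\|\hat a^{l+1,r}(x)-W\hat z^r(x)\|\le C(R+1)\log(2n)\frac{B\Lambda\varepsilon_r}A\le\frac{\varepsilon_r}{2L}.$$
With (9) and $\|W\|_{S_\infty}\le B$, this proves the error bound in (6).

Let $V_{l+1,r}$ be spanned by the $\chi_{j,a}$ and the indicators of the cells at scale $h_r$. It contains every coordinate of $\hat a^{l+1,r}$. By (4),
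$$\dim V_{l+1,r}\le\kappa_r+\sum_js_j\le\kappa_r+CA^q(h_r/\varepsilon_r)^q\le CA^q\kappa_r.$$
This estimate does not involve the dimensions at layer $l$, so the constant does not grow with $l$. The induction is complete.

**Step 5: counting.** Given the subspaces at layer $l$, the space $V_{l+1,r}$ is determined by the choice of the $\chi_{j,a}$. By (12) and (5), the logarithm of the number of choices is at most
$$\sum_js_j\log|\mathcal D_j|\le C\lambda A^{2q}\sum_j(\varepsilon_j/\varepsilon_r)^q\kappa_j\le C\lambda^2A^{2q}T.$$
There are $LR$ pairs $(l,r)$. Hence, over all networks, at most $\exp(CL\lambda^3A^{2q}T)\le e^H$ arrays $(V_{l,r})$ occur.

Let $\mathcal V$ be the family of the resulting spaces $V_{L,R}$, and take $\hat a=\hat a^{L,R}$. The theorem follows from (6) and (7). ∎

### C. Proof of Lemma 2

It suffices to show that $K_q$ consecutive layers map a set of diameter at most $d$ into a union of $16$ sets of diameter at most $d/8$. Every layer is 1-Lipschitz.

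Suppose some $W_l$ in the block has second singular value at most $1/16$. The vectors that enter $W_l$ form a set of diameter at most $d$. Cut it into $16$ slabs of width at most $d/16$ along the top right singular vector. For $z,z'$ in one slab, $\|W_l(z-z')\|\le d/16+d/16$. The later layers do not increase this distance.

Otherwise, every matrix in the block has spectral norm at most $(1-16^{-q})^{1/q}$. The block then has Lipschitz constant at most $e^{-3}<1/8$. ∎

### D. Proof of Theorem 2

We use a standard passage from uniform covers to margin bounds.

**Lemma 3.** Let $\mathcal X$ be normalized, let $0<t\le1/2$, and let $\mathcal F$ be a class of 1-Lipschitz maps $\mathcal X\to\mathbb R^{N_{\mathcal Y}}$. Suppose that each function $f_y-f_y(0)$ is uniformly within $t/8$ of a member of a finite set $\mathcal G$ of measurable functions. Then with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
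$$\ell_{\exp}(g)\le\Psi\big(\ell_t(f),\,N_{\mathcal Y}\log(13|\mathcal G|/t)\big).$$

*Proof:* Subtract $\max_yf_y(0)$ from every coordinate. Then shift upward each coordinate with $f_y(0)<-3$ until $f_y(0)=-3$. A shifted coordinate is at most $-2$ on $\mathcal X$, while the largest coordinate is at least $-1$. So neither $g$ nor the event $o(s)>t$ changes.

Round the values $f_y(0)\in[-3,0]$ to within $t/8$ and use $\mathcal G$. This gives one of at most $(13|\mathcal G|/t)^{N_{\mathcal Y}}$ maps $f'$, each coordinate of which is within $t/4$ of that of $f$.

Let $E$ be the set of samples whose score under $f'$ is at most $t/2$. It contains every sample misclassified by $g$, and its empirical frequency is at most $\ell_t(f)$.

If a fixed set has probability $u$ and empirical frequency $\hat u$, Chernoff's bound gives $\Pr(u-\hat u>\sqrt{2uw})\le e^{-mw}$. Outside this event, $u\le\hat u+\sqrt{2\hat uw}+2w$. A union bound over the sets $E$ proves the lemma. ∎

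We apply Lemma 3 to the maps $x\mapsto f(x_0+2C_Mx)/(2C_M\Lambda)$, with $t=\gamma/(2C_M)$. Let $\varepsilon$ be the largest power of $2$ that is at most $t/112$. Let $Z$ contain one point from each cell at scale $\varepsilon$.

By Theorem 1, each centered coordinate is within $\varepsilon$ on $Z$ of a function of norm at most $2$ in some $V\in\mathcal V$. That ball of $V$ has an $\varepsilon$-net of size at most $(5/\varepsilon)^H$. Extend the net elements to $\mathcal X$ as functions constant on cells.

The result is a $3\varepsilon$-cover $\mathcal G$ with $\log|\mathcal G|\le C\lambda H$. Lemma 3 now gives the theorem. ∎

### E. Proof of Theorem 3

Rescale so that $\|W_l\|_{S_q}=1$ for all $l$, which divides $f$ by $\Pi_q(f)$, and then normalize. Take $t$, $\varepsilon$ and $Z$ as in Appendix D. Put
$$L_0=K_q\lceil\log_8(1/\varepsilon)\rceil,\qquad\lambda=k\log(e/\varepsilon).$$
For depths up to $L_0$, Theorem 1 applies with $B=\Lambda=1$ and $H\le C\lambda^{6q+4}\varepsilon^{-p}$. The union of the covers from Appendix D over these depths has a size whose logarithm is at most $C\lambda H$.

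Now let $L>L_0$ and write $a=a^{L_0}$. Each output coordinate $F$ is a 1-Lipschitz function of $a$, with $|F|\le1$ on $\mathcal X$. By Lemma 2, there is $Z'\subseteq Z$ with $|Z'|\le16\varepsilon^{-4/3}$ such that every $x\in Z$ has some $x'\in Z'$ with $\|a(x)-a(x')\|\le\varepsilon$.

Theorem 1 gives $V\in\mathcal V$ and a map $\hat a$ within $\varepsilon$ of $a$ on $Z$. By the Johnson–Lindenstrauss lemma [22], there is a linear map $Q$ into $\mathbb R^d$, with $d\le C\lambda$, such that
$$\|v-v'\|\le\|Qv-Qv'\|\le2\|v-v'\|\qquad\text{for }v,v'\in\hat a(Z)\cup\{0\}.$$
The $d$ coordinates of $Q\hat a$ lie in $V$ and are bounded by $4$. Replace each by an element of a fixed $(\varepsilon/\sqrt d)$-net of that ball of $V$. This gives a map $w:Z\to\mathbb R^d$ within $\varepsilon$ of $Q\hat a$.

Record $V$, $w$, $Z'$, and the values of $F$ on $Z'$ rounded to within $\varepsilon$. Given this record and $x\in Z$, choose $x''\in Z'$ minimizing $\|w(x)-w(x'')\|$, and output the value recorded at $x''$.

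With $x'$ as above,
$$\|w(x)-w(x'')\|\le\|w(x)-w(x')\|\le8\varepsilon.$$
Hence $\|\hat a(x)-\hat a(x'')\|\le10\varepsilon$ and $\|a(x)-a(x'')\|\le12\varepsilon$. The output is thus within $13\varepsilon$ of $F$ on $Z$. After extension over the cells, it is within $14\varepsilon\le t/8$ of $F$ on $\mathcal X$.

Since $p\ge4/3$, the logarithm of the number of records is at most
$$H+dH\log(9\sqrt d/\varepsilon)+C\lambda\varepsilon^{-4/3}\le C\lambda^{6q+6}\varepsilon^{-p}.$$
Lemma 3 completes the proof. ∎

### F. Proof of Theorem 4

By scaling, take $C_M=1$. We use networks $f=(F,0)$. Call a set *shattered* if, for every assignment of signs $y(x)$ to its points, some ReLU network with one hidden layer has $y(x)F(x)>\gamma\Pi_q(f)$ on the set. Steps 1 and 2 construct a set $\mathcal X$ with a shattered subset of at least $\max(2,cD_*)$ points.

**Step 1: $q=2$.** For an integer $d\ge1$ put
$$K=\lfloor2^{2d/k}\rfloor,\qquad n=K2^d,\qquad h=n^{-1/k}/\sqrt{3d},$$
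and let
$$\mathcal X=\big\{x_{a,v}=h(\sqrt K\,e_a,\ v):\ a\le K,\ v\in\{0,1\}^d\big\}\subset\mathbb R^{K+d}.$$
The points with a given $a$ form a set of diameter at most $n^{-1/k}$. Since $n\ge K^{1+k/2}$, the whole set has diameter at most
$$h\sqrt{2K+d}\le n^{-1/k}\sqrt K\le K^{-1/k}.$$
So $n$ balls suffice for $\rho\le n^{-1/k}$, $K$ balls suffice for $n^{-1/k}<\rho\le K^{-1/k}$, and one suffices for larger $\rho$. This proves (3).

Expand a sign pattern in the Walsh basis:
$$y(a,v)=\sum_{\xi\in\{0,1\}^d}\hat y_a(\xi)(-1)^{\langle\xi,v\rangle}.$$
Put $\tau=\sqrt{2^{1-d}\log(4n)}$. By Hoeffding's inequality and a union bound, at least half of all patterns satisfy $|\hat y_a(\xi)|\le\tau$ for all $a$ and $\xi$.

Fix such a pattern, and put
$$\theta_{a,\xi}=\frac{\hat y_a(\xi)}{2\tau}\in\big[-\tfrac12,\tfrac12\big],\qquad w_\xi=h^{-1}\big(K^{-1/2}(\theta_{a,\xi})_{a\le K},\ \xi\big).$$
Then $\|w_\xi\|\le\sqrt{d+1}/h$ and $\langle w_\xi,x_{a,v}\rangle=\theta_{a,\xi}+\langle\xi,v\rangle$.

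The triangle wave
$$\psi(t)=-\tfrac12+\big(t+\tfrac12\big)_++2\sum_{j=1}^d(-1)^j\big(t-j+\tfrac12\big)_+$$
satisfies $\psi(j+\theta)=(-1)^j\theta$ for $j\in\{0,\dots,d\}$ and $|\theta|\le1/2$. Therefore $F(x)=\sum_\xi\psi(\langle w_\xi,x\rangle)$ satisfies
$$F(x_{a,v})=y(a,v)/(2\tau).$$

This network has $M=(d+1)2^d$ hidden units and output weights of size at most $2$. Thus $\Pi_2(f)\le2M\sqrt{d+1}/h$.

Put $n_d=2^{d(k+2)/k}$, so that $n_d/2\le n\le n_d$. The Frobenius margin is at least
$$\frac h{4\tau M\sqrt{d+1}}\ge c\,n^{-1/k}2^{-d/2}d^{-5/2}\ge c\,n_d^{-1/p}d^{-5/2},$$
because $\frac1k+\frac k{2(k+2)}=\frac1{p(k,2)}$.

Choose the largest $d$ for which the right side exceeds $\gamma$. Then $d=O(\log(1/\gamma))$. Maximality, $n_{d+1}\le4n_d$ and $p\le2$ give
$$n\ge c\,\gamma^{-p}/\log^5(1/\gamma).$$

At least $2^{n-1}$ patterns are realized. By the Sauer–Shelah lemma [23], a family of more than $\sum_{i<n/2}\binom ni$ patterns shatters $n/2$ points. As $n$ is even, this sum is less than $2^{n-1}$, so $n/2$ points are shattered.

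**Step 2: $q>2$.** Let $n$ be the largest power of $2$ that is at most $D_*$. Put $h=n^{-1/k}/\sqrt2$ and $\mathcal X=\{he_1,\dots,he_n\}$. This set has diameter $n^{-1/k}$, so (3) holds.

Let $U$ be an orthogonal matrix with entries $\pm n^{-1/2}$. For a non-empty set $I$ of indices, let $P_I$ be the coordinate projection. Take
$$W_1=\frac1{\sqrt2}\begin{pmatrix}UP_I\\-UP_I\end{pmatrix},$$
with all output weights equal to $(2n)^{-1/2}$ and output bias $-h/4$.

Then $F(he_i)=h/4$ for $i\in I$, and $F(he_i)=-h/4$ otherwise. Since $\Pi_q(f)\le n^{1/q}$, the margin is at least $n^{-1/k-1/q}/(4\sqrt2)>\gamma$. Keeping the last index in $I$, we shatter the other $n-1$ points.

**Step 3: the distribution.** There is an absolute $\alpha\in(0,1/2]$ with the following property. A binomial variable with success probability at most $1/2$ and mean $\mu\ge\alpha^2$ is at most $\mu-\alpha\sqrt\mu$ with probability at least $\alpha$. For large $\mu$ this follows from the Berry–Esseen theorem. For bounded $\mu$, the variable is zero with probability at least $e^{-2\mu}$.

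Take $J+1$ shattered points, where $\max(1,cD_*)\le J\le m$. Put $J'=\lceil\alpha J/2\rceil$, and let $\mu\ge\alpha^2$ solve
$$\mu-\alpha\sqrt\mu=um/J'.$$
Then $\mu\le2um/J'+\alpha^2$, so $J\mu/m\le1/2$ whenever $u\le\alpha/16$. Give mass $\mu/m$ to each of $J$ points and the remaining mass to the last one. Give every point the label $1$.

Call one of the $J$ points *rare* if it occurs at most $um/J'$ times in the training set. The expected fraction of rare points is at least $\alpha$. Hence, with probability at least $\alpha/2$, there are at least $J'$ of them.

Choose a network that is negative on $J'$ rare points and exceeds $\gamma\Pi_q(f)$ on the other points. It has $\ell_{\gamma\Pi_q(f)}(f)\le u$, and
$$\ell_{\exp}(g)=\frac{J'\mu}m=u+\frac{\alpha J'\sqrt\mu}m\ge u+\alpha\max\Big\{\sqrt{\frac{uJ'}m},\ \frac{\alpha J'}m\Big\}.$$
Since $J'\ge cD_*$, the theorem follows. ∎
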